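# The Detection Threshold of Sparse MIMO Radar

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many targets a MIMO radar can locate on an azimuth-range-Doppler grid at a given signal-to-noise ratio (SNR). Let $u=\eta s/(N_RN_t)$, where $s$ is the number of targets, $\eta$ is the balancedness parameter of Dorsch and Rauhut, and $N_RN_t$ is the number of measurements. Let $L=\log(N_TN_t)$. The threshold is $1+\mathrm{SNR}=(1-u)^{-L}$, up to a factor $1\pm\varepsilon$ in the exponent. Above it, Gaussian pulses with a random transmit beam pattern allow iterative thresholding to recover the support in polynomial time, with $o(uN_t)$ errors per angle class. The pattern requires a vanishing fraction of additional transmit antennas. Below the threshold, no nonadaptive pulses and no estimator achieve this. In particular, at polynomial SNR the support is recovered exactly from $\eta s/(1-\varepsilon)$ measurements, with no logarithmic factor. The results are asymptotic. They assume $L^{-2}\le u\le1-\varepsilon$, $N_T\ge L^{21}$ and a grid of size polynomial in $N_t$. They hold for every fixed scene with random phases, magnitudes between $1$ and $e^{N_t}$, and at most $N_t/L^{20}$ targets at any single angle.**

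## I. Introduction

A MIMO radar with $N_T$ transmit antennas, $N_R$ receive antennas and $N_t$ time samples resolves $N=N_TN_RN_t^2$ cells from only $N_RN_t$ measurements. How many targets can it locate?

Dorsch and Rauhut [1], [2] found that the answer depends on how the targets are distributed over $N_R$ classes of angles. For $s$ targets with balancedness parameter $\eta$, they showed that the LASSO succeeds when $N_RN_t\gtrsim\eta s\log^3N$. Counting unknowns in the most crowded class only demands $N_RN_t\ge\eta s$. This leaves open whether the logarithms are a limitation of the radar, how the answer depends on the noise, and whether an efficient method can reach the true limit.

We answer these questions for large systems and for scenes that have random phases and are not concentrated on a few angles. The precise assumptions are in Section II. The limit is

$$\frac{\eta s}{N_RN_t}=1-(1+\mathrm{SNR})^{-1/\log(N_TN_t)},\tag{1}$$

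where the SNR refers to the most crowded class. If $\log(1+\mathrm{SNR})\ll\log N$, then (1) takes Shannon's form $\eta s\log(N_TN_t)\approx N_RN_t\log(1+\mathrm{SNR})$. At higher SNR the unknown reflectivities occupy a growing share of the measurements, and (1) approaches the counting bound.

Our first result attains (1) in polynomial time. The receive array cannot separate the angles within a class, but the transmit array can illuminate them with very different powers. The targets can then be removed in order of decreasing echo strength, although this order is unknown. Our second result shows that no nonadaptive pulses and no estimator can improve on (1).

*Notation.* We write $n=N_t$ and $L=\log(N_Tn)$, with natural logarithms. The Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. The matrix $A_T$ consists of the columns of $A$ indexed by $T$. Its pseudo-inverse is $A_T^+$, and $P_T=I-A_TA_T^+$. The map $\Pi_t$ projects $\mathbb C$ onto the disc of radius $t$, and $\mathcal S_t(z)=z-\Pi_t(z)$ is soft thresholding. Scalar maps act entrywise on vectors.

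## II. MIMO Measurement Model

We use the model of [1]–[3], with transmit spacing $1/2$ and receive spacing $N_T/2$ in units of the wavelength. A cell is a triple $\theta=(\beta,\tau,f)\in\mathbb Z_{N_TN_R}\times\mathbb Z_n\times\mathbb Z_n$. Delay and Doppler shift act on $\mathbb C^n$ by
$$(\pi(\tau,f)g)_\ell=e^{2\pi if\ell/n}g_{\ell-\tau}.$$
These $n^2$ unitary matrices are orthogonal in the trace inner product.

We keep the grid and the receive array fixed, but allow any number $N_T'\le N_TN_R$ of transmit antennas. In [1]–[3] one has $N_T'=N_T$. If antenna $j$ sends $s_j\in\mathbb C^n$, the signal in direction $\beta$ is
$$b_\beta=\sum_{j=0}^{N_T'-1}e^{2\pi i\beta j/(N_TN_R)}s_j .$$
We impose the energy constraint
$$\sum_j\|s_j\|^2=\frac1{N_TN_R}\sum_\beta\|b_\beta\|^2\le1.\tag{2}$$
For a scene $x\in\mathbb C^N$, receiver $m$ records
$$N_R^{-1/2}\sum_\theta x_\theta e^{2\pi i\beta m/N_R}\pi(\tau,f)b_\beta$$
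plus complex white Gaussian noise of variance $\sigma^2$.

The *angle classes* are the residue classes of $\beta$ modulo $N_R$. A unitary Fourier transform over the receivers splits the data into one vector per class,
$$y=\sum_{\theta\text{ in the class}}x_\theta\,\pi(\tau,f)b_\beta+\nu\in\mathbb C^n,\tag{3}$$
with independent noise vectors $\nu\sim\mathcal{CN}(0,\sigma^2I)$. Each class has $N_Tn^2=ne^L$ cells.

**Definition 1.** *A scene is $k$-admissible if its support and magnitudes are deterministic and the following conditions hold.*

1. *Each angle class contains at most $k$ targets.*
2. *Each angle contains at most $n/L^{20}$ targets.*
3. *The nonzero magnitudes lie in $[1,R]$, and their phases are independent and uniform (a Steinhaus sequence).*

Condition 1 is the balancedness condition of [1]: an $\eta$-balanced support of size $s$ satisfies it with $k=\lfloor\eta s/N_R\rfloor$. We set
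$$u=\frac kn,\qquad \mathrm{SNR}=\frac{k}{n\sigma^2}.$$
Thus the SNR compares the echo energy of $k$ unit targets with the noise energy in one class.

Throughout, $\varepsilon\in(0,1/4)$ and $\kappa>2$ are fixed, $n$ is sufficiently large in terms of them, and
$$N\le n^\kappa,\quad N_R\ge2,\quad N_T\ge L^{21},\quad L^{-2}\le u\le1-\varepsilon,\quad 2\le R\le e^n.\tag{4}$$
Constants $c,C>0$ and all asymptotic notation depend only on $\varepsilon$ and $\kappa$. We put $\gamma=\varepsilon/1000$. The powers of $L$ have not been optimized.

## III. Earlier Results

Strohmer and Friedlander [3] proved support recovery by the LASSO for random supports and phases when $N_RN_t\gtrsim s\log N$. Dorsch and Rauhut [1], [2] treated fixed supports with random phases under the condition
$$N_RN_t\gtrsim\eta s\log^3N.\tag{5}$$
Heckel [4] allowed separated targets off the grid, with $s\lesssim\min\{N_t,N_TN_R\}/\log^3N_t$. None of these bounds improves as the noise vanishes.

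For matrices with independent Gaussian entries, information-theoretic limits of the form $s\log(N/s)/\log(1+\mathrm{SNR})$ are well known [5], [6]. There is evidence that efficient algorithms cannot reach them for equal amplitudes at high SNR [7].

Unequal powers are a known way around this obstacle. Fletcher, Rangan and Goyal [8] combined exponential power shaping with sequential detection in a known order. Joseph and Barron [9] used it to reach channel capacity with sparse superposition codes, whose nonzero coefficient values are known. These two works are the closest to ours, and the idea of graded powers comes from them. Both use independent columns. Spatial coupling [10] is a related approach. In radar, power allocation has been used to improve the sensing matrix [11], and our beam pattern is realized by overlapping subarrays as in phased-MIMO radar [12].

Our setting differs in three ways. First, $n^2$ columns share a single pulse. Second, the magnitudes, and hence the decoding order, are unknown. Third, the targets may fill almost all dimensions of (3), where Shannon's formula is no longer the answer. We are not aware of an earlier occurrence of the law (1), even for unstructured matrices.

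## IV. Recovery Above the Threshold

**Theorem 1.** *Assume (4) and*
$$1+\mathrm{SNR}\ge(1-u)^{-(1+\varepsilon)L}.\tag{6}$$
*The random pulses described below satisfy (2), use at most $(1+1/L)N_T$ transmit antennas and do not depend on the scene. For every $k$-admissible scene, the algorithm below has the following properties with probability at least $1-1/N$.*

*(a) In each angle class, the support of its output differs from the true support in at most $k/L$ cells.*

*(b) If all nonzero magnitudes are at least $C_0=C_0(\varepsilon,\kappa)$, then thresholding its output gives the true support exactly.*

*The algorithm performs $O(n\log(NR))$ iterations per class. Each needs one multiplication by the measurement matrix of the class and one by its adjoint.*

Take $k=\lfloor(1-\varepsilon)n\rfloor$. For admissible scenes, part (b) then replaces (5) by
$$N_RN_t\ge\eta s/(1-\varepsilon),$$
at an SNR of $(N_TN_t)^{(1+\varepsilon)\log(1/\varepsilon)}$.

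*The pulses.* Let $\sigma_0$ be the noise level giving equality in (6), so that $\sigma\le\sigma_0$. Put $\Lambda=(1+\varepsilon/2)L$ and
$$\Gamma(t)=\Lambda\sigma_0^2\,\frac{(1-t)^{\Lambda-1}}{(1-u)^{\Lambda}},\qquad 0\le t\le u.\tag{7}$$
Write $p_{\min}=\Gamma(u)$ and $p_{\max}=\Gamma(0)$.

Cut $\mathbb R/\mathbb Z$ into $\lfloor N_T/L^6\rfloor$ equal arcs and choose a uniform break point in each. Between consecutive break points, let $p_0$ take the value $\Gamma(t)$ with $t$ uniform on $[0,u]$. All these choices are independent. Let $p$ be the convolution of $p_0$ with the probability density proportional to
$$\Big|\sum_{j=0}^{D-1}e^{2\pi ij\omega}\Big|^{2\lceil L^2\rceil},\qquad D=\lfloor N_T/(2L^3)\rfloor .$$
Then $p_{\min}\le p\le p_{\max}$, and $p$ is a trigonometric polynomial of degree at most $N_T/L$. By the Fejér–Riesz theorem, $p=|q|^2$ with $q(\omega)=\sum_{0\le l\le N_T/L}q_le^{2\pi il\omega}$.

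Let $\tilde s_0,\dots,\tilde s_{N_T-1}$ be independent standard complex Gaussian vectors, and let $\tilde s_j=0$ for other $j$. We transmit
$$s_j=(N_Tn)^{-1/2}\sum_lq_l\tilde s_{j-l}.$$
In the unlikely event that (2) fails, we transmit zero. Otherwise
$$b_\beta=q\big(\beta/(N_TN_R)\big)\,g_\beta,\qquad g_\beta\sim\mathcal{CN}(0,I/n).\tag{8}$$
Within a class the $g_\beta$ are independent, because the corresponding steering vectors of length $N_T$ are orthogonal. So the measurement matrix is that of [1] with rescaled columns.

*The algorithm.* Each class is treated separately. Let $A$ have the columns $a_\theta=\pi(\tau,f)g_\beta$. Define
$$\lambda_i=(1+1/n)^i\sqrt{p_{\min}/(1+30\gamma)},\qquad i\ge0 .$$
Start with $v=0$, $\mu=1$, and $\lambda$ equal to the first $\lambda_i\ge nR\sqrt{p_{\max}}$. Repeat the following two steps.

1. Let $m=\#\{\theta:|v_\theta|>L^{0.8}\lambda\}$. If $\mu>1-m/n$, decrease $\mu$ by $1/n$. Otherwise, divide $\lambda$ by $1+1/n$ if $\lambda>\lambda_0$, and stop with output $v$ if $\lambda=\lambda_0$.
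2. Replace $v$ by
$$\Phi_{\lambda,\mu}(v)=\mathcal S_{\mu\lambda/L}\Big(v+\frac1L\Big[A^*(y-Av)+\mu\,\Pi_\lambda\Big(\frac v{1+\gamma}\Big)\Big]\Big).\tag{9}$$

This is a proximal gradient method for the minimax concave penalty [13], [14], with continuation as in [15]. The parameter $\mu$ tracks the fraction of dimensions not yet occupied by detected targets. Theorem 1 is proved in Section VI.

## V. Optimality

**Theorem 2.** *Assume (4) and*
$$1+\mathrm{SNR}\le(1-u)^{-(1-\varepsilon)L}.$$
*Take any pulses satisfying (2), possibly random but independent of the scene and the noise, and any estimator of the support. Then there is a $k$-admissible scene for which, with probability at least $\varepsilon^2/2$, the estimate has more than $\varepsilon^2k/4$ errors in some angle class.*

The proof rests on an information inequality for arbitrary matrices. Each target that has been located occupies one dimension with its unknown reflectivity. Only the remaining dimensions can supply further information as the noise decreases.

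**Proposition 1.** *Let $A$ be any $n\times ne^L$ matrix whose columns $a_j$ have mean squared norm at most one. Let $S$ be a uniform $k$-subset of the columns, with $k\le n$. Let $x$ be supported on $S$, with independent entries uniform on the annulus $1\le|z|\le1+\gamma$. For $\ell\ge0$ let $y_\ell=e^{\ell/2}Ax+z$, where $z\sim\mathcal{CN}(0,I)$. Then the mutual information satisfies*
$$I(S;y_\ell)\le nL(1-e^{-\ell/L})+Cn\log L .$$

*Proof.* Let $h$ denote differential entropy and $H$ discrete entropy. Put $Q_B=I+e^\ell A_BA_B^*$ and
$$f(\ell)=h(y_\ell)-n\log(\pi e),\qquad \Delta(\ell)=\mathbb E\log\det Q_S,\qquad J=f-\Delta .$$
Given $S$, the best linear estimate of $x_S$ has error covariance at most $4(I+e^\ell A_S^*A_S)^{-1}$. Since $h(x_S\mid S)\ge-Ck$, this gives $I(x_S;y_\ell\mid S)\ge\Delta-Ck$. Hence
$$I(S;y_\ell)\le J(\ell)+Ck.\tag{10}$$

The function $f$ is nondecreasing. The function $f(\ell)-n\ell$ equals $h(Ax+e^{-\ell/2}z)$ up to a constant, so it is nonincreasing. Thus $J$ is Lipschitz, and almost everywhere
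$$J'\le n-\rho,\qquad \rho:=\Delta'=\mathbb E\operatorname{tr}(I-Q_S^{-1}).\tag{11}$$

We now bound $J$ in terms of $\rho$. Let $B=B(S)\subset S$ maximize $(1+L)^{-|B|}\det Q_B$. Comparing $B$ with the sets obtained by adding or deleting one element gives
$$e^\ell a_j^*Q_B^{-1}a_j\le L\quad(j\in S\setminus B),\qquad \frac L{L+1}\le e^\ell a_j^*Q_B^{-1}a_j\le1\quad(j\in B).$$
Summing over $B$ yields
$$\tfrac{L}{L+1}|B|\le\operatorname{tr}(I-Q_B^{-1})\le\operatorname{tr}(I-Q_S^{-1}).$$
Consequently
$$H(B)\le\log(k+1)+\mathbb E\log\binom{ne^L}{|B|}\le L\,\mathbb E|B|+Cn\le L\rho+Cn .$$
Also $\mathbb E\,y_\ell^*Q_B^{-1}y_\ell\le n+4kL\le5nL$. Comparison with the density of $\mathcal{CN}(0,5LQ_B)$ gives $h(y_\ell\mid B)\le\Delta+n\log(5\pi eL)$. From $h(y_\ell)\le H(B)+h(y_\ell\mid B)$ we obtain
$$J\le L\rho+Cn\log L.$$

With (11), this gives $J'\le n-J/L+Cn(\log L)/L$. Moreover $J(0)\le f(0)\le Cn$. Integrating and using (10) proves the claim. ∎

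*Proof of Theorem 2.* Draw the scene independently in each class as in Proposition 1. The mean number of targets at an angle is at most $n/L^{21}$. By the Chernoff bound for sampling without replacement, condition 2 of Definition 1 holds with probability $1-o(1)$.

Condition on the pulses. By (2), the columns of some class have mean squared norm at most one. The data of the other classes are independent of this class.

Let $P_{\rm s}$ be the probability of making at most $\varepsilon^2k/4$ errors in it. Since $u\ge L^{-2}$, we have $H(S)=(1+o(1))kL$. A Hamming ball of radius $\varepsilon^2k/4$ contains at most $\exp((\varepsilon^2/4+o(1))kL)$ sets. Fano's inequality gives
$$P_{\rm s}(1-\varepsilon^2/4)\,kL\le I(S;y)+o(kL).\tag{12}$$

If $u\le\varepsilon/2$, the Gaussian channel bound gives
$$I(S;y)\le(1+\gamma)^2n\log(1+\mathrm{SNR})\le(1+\gamma)^2\frac{1-\varepsilon}{1-u}\,kL\le(1-\varepsilon^2)kL .$$
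If $u>\varepsilon/2$, apply Proposition 1 with $\ell=\max\{0,\log\sigma^{-2}\}\le\log(1+\mathrm{SNR})+C$. It gives
$$I(S;y)\le nL\big(1-(1-u)^{1-\varepsilon}+o(1)\big)\le(1-\varepsilon^2+o(1))kL,$$
because $(1-u)^{1-\varepsilon}-(1-u)\ge\varepsilon u(1-u)\ge\varepsilon^2u$.

In both cases (12) yields $P_{\rm s}\le1-3\varepsilon^2/4+o(1)$. Averaging over the pulses, and then fixing a suitable admissible support and magnitudes, completes the proof. ∎

The independent pulses of [1]–[3] do not reach (1) when $u$ is fixed. For them, Lemma 2 below gives $\Delta(\ell)\ge(1-o(1))k\ell-Ck$, while $f(\ell)\le n\ell+Cn$. By (10) and Fano's inequality, a vanishing error fraction then requires
$$\log\mathrm{SNR}\ge(1-o(1))\,Lu/(1-u),$$
which exceeds $L\log\frac1{1-u}$.

## VI. Proof of Theorem 1

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-M})$ for every fixed $M$. Polynomially many such events hold simultaneously w.o.p.

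Fix a class with support $S$. We absorb the factor $q$ of (8) into the scene, so that (3) reads
$$y=Ax+\nu .$$
The original reflectivities are denoted by $x^{\circ}_\theta$. Given $q$, the phases of $x$ still form a Steinhaus sequence.

Let $\lambda$ be one of the $O(n^2)$ levels of the algorithm. Let $F$ be *firm thresholding* at this level [13]. It preserves phases, vanishes for $|z|\le\lambda$, equals $z$ for $|z|\ge(1+\gamma)\lambda$, and has modulus affine in $|z|$ in between. It is $C$-Lipschitz. Define
$$T=\{\theta:|x_\theta|>L\lambda\},\qquad W=\{\theta:\lambda/L<|x_\theta|\le L\lambda\},\qquad e=x-F(x).$$
So $T$ holds the strong targets and $W$ those near the current level. The vector $e$ is the part of the scene that still acts as interference, and $|e_\theta|\le\min\{|x_\theta|,\lambda\}$. Finally put
$$\mu_T=1-|T|/n\ge\varepsilon,\qquad k_0=n/L^{20},\qquad r=\lfloor n/L^{50}\rfloor,\qquad\delta=L^{-0.4}.$$

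We first bound the interference at every level. We then show that projecting out the strong targets preserves a restricted isometry property. This yields a fixed point of (9) at every level, and the algorithm follows these fixed points.

### A. The beam pattern

**Lemma 1.** *W.o.p. we have $\int p\le1-\varepsilon/4$, and at every level*
$$|W|\le nL^{-0.9},\qquad L\Big(\sigma^2+\frac{\|e\|^2}n\Big)\le(1-\varepsilon/4)\,\mu_T\lambda^2.\tag{13}$$

*Proof.* Let $\Gamma=\Gamma(t)$ with $t$ uniform on $[0,u]$. By (7) and convexity,
$$\mathbb E\Gamma=\frac{\sigma_0^2}u\big((1-u)^{-\Lambda}-1\big)\le\frac{1+\varepsilon/2}{1+\varepsilon},\qquad p_{\max}\le CL,\qquad \frac{p_{\max}}{p_{\min}}\le e^{CL}.$$
There are at least $L^{14}$ arcs, so the bounded differences inequality gives the claim for $\int p=\int p_0$.

We use the same inequality for sums over targets. Each break point and each value of $p_0$ affects at most $CL^6k_0$ targets of the class, and each target is affected by a bounded number of these variables. The sums below have terms in $[0,\Lambda]$. Each is therefore within $n/L^3$ of its mean w.o.p.

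The smoothing kernel has mass at most $D4^{-L^2}$ outside $[-2/D,2/D]$. Hence $p=(1+o(1))p_0$ at distance more than $2/D$ from the break points. A given angle is closer than this with probability $O(L^{-3})$. So w.o.p., for all but $n/L^2$ targets,
$$|x_\theta|^2=(1+o(1))\,\mathcal E_\theta,\qquad \mathcal E_\theta:=|x_\theta^\circ|^2p_0\big(\beta/(N_TN_R)\big).\tag{14}$$
The density of $\log\Gamma$ is at most $1/(u(\Lambda-1))$. The expected number of targets with $\lambda^2/(2L^2)\le\mathcal E_\theta\le2L^2\lambda^2$ is thus $O(n(\log L)/L)$. This proves the bound on $|W|$.

Let $\varphi(z)=\Lambda z$ for $z\le1$ and $\varphi(z)=1$ for $z>1$. For $\mathcal E=\Gamma(t)$, integration of (7) gives
$$u\,\mathbb E\varphi(\Gamma/\mathcal E)=t+\frac\Lambda{\mathcal E}\int_t^u\Gamma=1-\frac{\Lambda\sigma_0^2}{\mathcal E}.$$
For $\mathcal E>p_{\max}$ the right side remains an upper bound. For $\mathcal E<p_{\min}$ the left side equals $u=1-\Lambda\sigma_0^2/p_{\min}$. Since $|x_\theta^\circ|\ge1$ and $|S|\le un$, we conclude for each fixed $\mathcal E\ge p_{\min}$ that w.o.p.
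$$\frac{\Lambda\sigma_0^2}{\mathcal E}+\frac1n\sum_{\theta\in S}\varphi(\mathcal E_\theta/\mathcal E)\le1+o(1).$$

Take $\mathcal E=(1+30\gamma)\lambda^2\ge p_{\min}$. Apart from the exceptions to (14), targets in $T$ have $\mathcal E_\theta>\mathcal E$, and targets with $e_\theta\ne0$ have $\mathcal E_\theta\le\mathcal E$. Therefore
$$\frac\Lambda{\mathcal E}\Big(\sigma_0^2+\frac{\|e\|^2}n\Big)\le\mu_T+o(1).$$
This implies (13), since $L/\Lambda\le1-\varepsilon/3$. ∎

W.o.p. all $\|g_\beta\|^2$ are $1+o(1)$. The mean of $p$ over the grid is $\int p$, so (2) holds w.o.p. From now on we condition on a pattern $q$ satisfying Lemma 1. Then $T$, $W$ and the moduli $|e_\theta|$ are deterministic, and $\sigma\le\lambda/\sqrt L$.

### B. Restricted isometry after projection

We use two results on Gaussian matrices.

**Fact 1** ([16, Theorem 3.1], with Dudley's bound). Let $\mathcal V$ be a set of matrices with $\|V\|_F\le1$ and $\|V\|\le a$. Suppose its covering numbers satisfy $\int_0^a\sqrt{\log\mathcal N(\mathcal V,\|\cdot\|,t)}\,dt\le b\le1$. For a standard Gaussian vector $g$ and $0<t\le1$,
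$$\mathbb P\Big(\sup_{V\in\mathcal V}\big|\|Vg\|^2-\|V\|_F^2\big|>C(a+b)+t\Big)\le2e^{-ct^2/a^2}.$$

**Fact 2** ([17, Theorem 2.10]). Let $X=X_0+\sum_ig_iX_i$ be a Hermitian $d\times d$ matrix with independent real standard Gaussians $g_i$. Let $X_{\rm free}$ be obtained by replacing the $g_i$ with free semicircular elements. Put $a^2=\|\sum_{i\ge1}X_i^2\|$, and let $b^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-t^2}$, every eigenvalue of $X$ is within
$$C\big(\sqrt{ab}\,(\log d)^{3/4}+bt\big)$$
of the spectrum of $X_{\rm free}$.

**Lemma 2.** *W.o.p. the singular values of $A_S$ lie in $[c,C]$, and $\|A_W^*P_TA_W-\mu_TI\|\le\delta$.*

*Proof.* For bounded real $t$ consider
$$X_t=\begin{pmatrix}I&A_T&A_W\\A_T^*&0&0\\A_W^*&0&tI\end{pmatrix}.$$
Each pulse occurs in at most $k_0$ columns. Hence $a\le1$ and $b^2\le Ck_0/n$ in Fact 2, and the spectral error is $O(L^{-4})$ w.o.p.

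We have $\mathbb EA_S^*A_S=I$, and $\mathbb EA_SMA_S^*=(\operatorname{tr}M/n)I$ for diagonal $M$. So the covariance map of $X_t$ preserves the block diagonal matrices with scalar blocks. On them it acts exactly as it would if the entries of $A_S$ were independent $\mathcal{CN}(0,1/n)$ variables.

The moments of $X_{\rm free}$ are sums over noncrossing pairings. They involve only the mean of $X_t$ and nested applications of this map. The spectrum of $X_{\rm free}$ is therefore the support of the limiting spectral distribution of the independent-entry model, when its three block sizes grow in fixed proportion.

In that model, the singular values of $A_T$ lie asymptotically in $[1-\sqrt{1-\varepsilon},2]$. Thus the upper left $2\times2$ block has a bounded inverse. Its Schur complement is $tI-A_W^*P_TA_W$. The Wishart matrix $A_W^*P_TA_W$ has its spectrum asymptotically within $C\sqrt{|W|/n}=o(\delta)$ of $\mu_T$. Hence the free spectrum avoids $(-c\delta,c\delta)$ whenever $|t-\mu_T|\ge\delta$.

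The same reasoning, with $S$ in place of $T$ and no third block, gives a bounded free spectrum that avoids $(-c,c)$. Each singular value $\varsigma$ of $A_S$ produces the eigenvalues $(1\pm\sqrt{1+4\varsigma^2})/2$, so Fact 2 proves the first claim.

Next apply Fact 2 on a sufficiently fine grid of values $t$. It shows that $X_t$ is invertible for all $t\in[0,C^2]$ with $|t-\mu_T|\ge\delta$. By the Schur complement formula, this is the second claim. ∎

**Lemma 3.** *Fix a set $G$ of angles, a set $U\subset S$ with no angle in $G$, and $1\le m\le5k_0$. W.o.p., all $m$-sparse unit vectors $w$ supported on cells with angles in $G$ satisfy*
$$\big|\|P_UAw\|^2-\mu_U\big|\le CL^2\sqrt{m/n},\qquad\mu_U=1-|U|/n .$$

*Proof.* Write $Aw=V_wg$, where $g$ is the standard Gaussian vector formed by the $\sqrt n\,g_\beta$, $\beta\in G$. Then $\|V_w\|_F=1$ and $\|V_w\|\le\|w\|_1/\sqrt n\le a:=\sqrt{m/n}$.

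As in [16], Maurey's method and the noncommutative Khintchine inequality give $\log\mathcal N(t)\le Ca^2L^2/t^2$. The volume bound gives $\log\mathcal N(t)\le Cm\log(N(1+2a/t))$. Splitting the entropy integral at $t=n^{-1/2}$ bounds it by $CaL^2$.

The projection $P_U$ is independent of $g$, and left multiplication by it increases none of these quantities. Fact 1 gives, w.o.p. and uniformly in $w$,
$$\big|\|P_UAw\|^2-\operatorname{tr}(P_UV_wV_w^*)\big|\le CaL^2 .$$

It remains to evaluate the trace. Let $\psi(t)=(1-|t|/c)_+$ with $c$ from Lemma 2, and put $\tilde P=\psi((A_UA_U^*)^{1/2})$. Then $\tilde P=P_U$ w.o.p. The matrix $\tilde P$ is a diagonal block of $\psi$ applied to the Hermitian dilation of $A_U$. It is therefore $C$-Lipschitz, in Frobenius norm, as a function of the underlying standard Gaussians.

Applying one time-frequency shift $\pi$ to all pulses preserves their distribution. It changes $A_U$ into $\pi A_U$ up to column phases, and so conjugates $\tilde P$ by $\pi$. The shifts span all matrices, so $\mathbb E\tilde P$ is scalar. Taking traces gives $\mathbb E\tilde P=(\mu_U+O(1/n))I$.

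By Gaussian concentration, the process $\operatorname{tr}((\tilde P-\mathbb E\tilde P)V_wV_w^*)$ has subgaussian increments with scale
$$C\|V_wV_w^*-V_{w'}V_{w'}^*\|_F\le C\|V_w-V_{w'}\|.$$
Adjoin the point $w=0$. Dudley's tail bound then shows that the supremum is at most $CaL^2$ w.o.p. ∎

With $U=\emptyset$, Lemma 3 gives $\|A_K\|\le2$ for all $|K|\le5k_0$. The next lemma removes the independence between the projection and the tested columns.

**Lemma 4.** *Fix $U\subset S$. W.o.p., all $4r$-sparse unit vectors $w$ vanishing on $U$ satisfy*
$$\big|\|P_UAw\|^2-\mu_U\big|\le CL^{-3}.$$

*Proof.* Partition the angles of the class into at most $L^{20}+1$ groups, each containing at most $2k_0$ targets. For a group $G$, let $U_G$ and $w_G$ be the parts of $U$ and $w$ with angles in $G$, and put $z_G=Aw_G$. Write
$$P=P_U,\qquad P^G=P_{U\setminus U_G},\qquad P^{GH}=P_{U\setminus(U_G\cup U_H)}.$$
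Apply Lemma 3 to all groups and pairs of groups, with $m=\lfloor5k_0\rfloor$ and with $m=4r$. The errors are $O(L^{-8})$ and $O(L^{-23})$, respectively.

Since $w_G$ vanishes on $U_G$, the vector $\alpha_G=A_{U_G}^*P^Gz_G$ has norm at most $CL^{-8}\|w_G\|$. The operator $P^G-P$ projects onto the range of the well-conditioned matrix $P^GA_{U_G}$. Hence
$$\|(P^G-P)z_G\|\le CL^{-8}\|w_G\|,\tag{15}$$
and $\sum_G\|Pz_G\|^2=\mu_U+O(L^{-8})$.

For the terms $z_G^*Pz_H$ with $G\ne H$, we use
$$P=(P-P^G)+(P-P^H)+P^{GH}-Z^{GH},$$
where $Z^{GH}=P-P^G-P^H+P^{GH}$.

For every vector $z$ we have $(P^G-P)z=P^GA_{U_G}(A_U^+z)_{U_G}$. By Cauchy–Schwarz and Lemma 2,
$$\Big|\sum_Gz_G^*(P^G-P)Aw\Big|\le\Big(\sum_G\|\alpha_G\|^2\Big)^{1/2}\|A_U^+Aw\|\le CL^{-8}.$$
Together with (15), this shows that the first two terms of the decomposition contribute $O(L^{-8})$ in total.

The third term satisfies $|z_G^*P^{GH}z_H|\le CL^{-23}\|w_G\|\|w_H\|$.

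For the fourth, put $B=P^{GH}A_{U_G\cup U_H}$ and $M=B^*B$. Let $M_0$ be the block diagonal part of $M$ with respect to $U_G$ and $U_H$. Then
$$Z^{GH}=B(M_0^{-1}-M^{-1})B^*.$$
Lemma 3 gives $\|M_0^{-1}-M^{-1}\|\le CL^{-8}$ and $\|B^*z_G\|\le CL^{-8}\|w_G\|$, and likewise for $H$. So $|z_G^*Z^{GH}z_H|\le CL^{-24}\|w_G\|\|w_H\|$.

Since $\sum_{G,H}\|w_G\|\|w_H\|\le L^{20}+1$, the lemma follows. ∎

Call a pair $(\lambda,\mu)$ *matched* if $\mu\in\mathbb Z/n$ and $|\mu-\mu_T|\le L^{-0.9}$. For such a pair, put $P=P_T$ and
$$E=\mu^{-1}A_{T^c}^*PA_{T^c}-I .$$
Call a set $\Omega\subset T^c$ *small* if $|\Omega\setminus W|\le3r$.

**Lemma 5.** *W.o.p. the following hold for all matched pairs, all small $\Omega$ and all $\theta\notin T$.*

*(i) $\|E_{\Omega,\Omega}\|\le C\delta$.*

*(ii) $\sum_{j\ne\theta}|E_{\theta j}e_j|^2+\mu^{-2}\sigma^2\|Pa_\theta\|^2\le(1-\varepsilon/5)\lambda^2/L$.*

*(iii) $\sum_{j\in\Omega\setminus\{\theta\}}|E_{\theta j}w_j|^2\le CL^{-1.3}$ whenever $\|w\|_\infty\le1$ and $\|w\|\le\sqrt n\,L^{-0.85}$.*

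*Proof.* Lemmas 2 and 4 control the two diagonal blocks in (i). For a $3r$-sparse unit vector $w$ vanishing on $T\cup W$, apply Lemma 4 to both $T$ and $T\cup W$. This gives
$$\|A_W^*PAw\|^2\le C\big(\|P_TAw\|^2-\|P_{T\cup W}Aw\|^2\big)\le CL^{-0.9},$$
which controls the off-diagonal block.

For (ii) and (iii), use the groups of Lemma 4 with $U=T$, and let $G$ contain the angle of $\theta$. Put $b_j=a_j^*Pa_\theta$ for $j\in S\setminus(T\cup\{\theta\})$. Put $b_j'=a_j^*P^Ga_\theta$ if the angle of $j$ is outside $G$, and $b'_j=0$ otherwise. By (15) and Lemmas 2 and 3,
$$\|b-b'\|\le CL^{-8}.$$

Conditionally on the pulses outside $G$, the vector $b'$ is centered Gaussian. W.o.p. its covariance has norm at most $C/n$. By Lemma 4 for $T\setminus T_G$, its entries have variance at most $(\mu_T+o(1))/n$. Gaussian concentration gives w.o.p.
$$\Big(\sum_j|b_j'e_j|^2\Big)^{1/2}\le\sqrt{\frac{\mu_T+o(1)}n}\,\|e\|+\frac{C\lambda L}{\sqrt n},\qquad\|b'_W\|_4^2\le\frac{CL^{-0.45}}{\sqrt n}.$$

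The first bound, (13), and $\|Pa_\theta\|^2=\mu_T+o(1)$ give (ii). For (iii), note that $\|w\|_4^2\le\|w\|$. The second bound and Hölder's inequality then handle the sum over $W$. The sum over $\Omega\setminus W$ is $O(L^{-6})$ by Lemma 4. ∎

### C. Fixed points

Condition on pulses satisfying the estimates above. The remaining randomness $\omega$ consists of the phases and the standardized noise.

A uniform phase is a Lipschitz image of a Gaussian variable. So real $\ell$-Lipschitz functions of $\omega$ have tails $2e^{-ct^2/\ell^2}$ about their mean. We use one consequence of this. Suppose a set $\mathcal G$ has probability at least $1/2$ and is invariant under $(x,\nu)\mapsto(-x,-\nu)$. If $f$ is odd under this map and $\ell$-Lipschitz on $\mathcal G$, then
$$\mathbb P(\mathcal G\cap\{|f|>t\})\le Ce^{-ct^2/\ell^2}.\tag{16}$$
Indeed, a Lipschitz extension of $\operatorname{Re}f$ is nonnegative with probability at least $1/4$, and nonpositive with probability at least $1/4$. Its mean is therefore $O(\ell)$. The same holds for $\operatorname{Im}f$.

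**Lemma 6.** *For each matched pair, with probability at least $1-2N^{-10}$ there is a vector $\xi$ such that $z=\xi+\mu^{-1}A^*(y-A\xi)$ has the following properties.*

*(i) $\xi=F(z)$.*

*(ii) The set $K=\{\theta\notin T\cup W:|z_\theta|>(1-\gamma)\lambda\}$ has at most $r$ elements.*

*(iii) $|\xi_\theta-x_\theta|\le C\lambda$ off $T$, and $|\xi_\theta-x_\theta|\le L^{0.6}\lambda$ on $T$.*

*(iv) $|z_\theta-x_\theta|\le4\gamma\lambda$ for all but $r$ elements of $S\setminus T$.*

*Proof.* In Steps 1–3, vectors are indexed by $T^c$.

*Step 1: the linear interference.* Put $\zeta=Ee+\mu^{-1}A_{T^c}^*P\nu$. Let $\mathcal G$ be the event that
$$\|\zeta\|_\infty\le C\lambda,\qquad\|\zeta_W\|\le C\lambda\sqrt n\,L^{-0.85},\tag{17}$$
$$\#\{\theta:|\zeta_\theta|>(1-3\gamma)\lambda\}\le r,\qquad\#\{\theta\in S:|\zeta_\theta|>3\gamma\lambda\}\le r.\tag{18}$$

Let $\zeta'_\theta$ be $\zeta_\theta$ without the term $E_{\theta\theta}e_\theta=O(\delta\lambda)$. It is a sum of independent Steinhaus and Gaussian terms. Let $V$ be the bound on its variance from Lemma 5(ii). Its even absolute moments are at most those of $\mathcal{CN}(0,V)$; see [18, Chapter 8]. Thus
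$$\mathbb P(|\zeta_\theta'|>t)\le\gamma^{-1}e^{-(1-\gamma)t^2/V}.\tag{19}$$
This gives the first bound in (17) with probability at least $1-N^{-10}$.

The second bound holds w.o.p. The contributions of $e_W$, of the remaining entries of $e$, and of the noise are at most $C\delta\lambda\sqrt{|W|}$, $C\lambda\sqrt n/L$ and $C\sigma(\sqrt{|W|}+L)$, respectively.

For the first count in (18), let $f$ be the Euclidean norm of the $r+1$ largest numbers $(|\zeta_\theta'|-(1-5\gamma)\lambda)_+$. At $t=(1-5\gamma)\lambda$, the right side of (19) is at most $Ce^{-(1+\varepsilon/6)L}$. There are $ne^L$ cells, so
$$\mathbb Ef^2\le C\lambda^2ne^{-\varepsilon L/6}=o(\lambda^2r).$$
The function $f$ is $C\lambda$-Lipschitz in $\omega$, because $A_S$ and all submatrices with $r+1$ columns have bounded norm. Hence $f<\gamma\lambda\sqrt r$ w.o.p., which proves the count. The second count follows in the same way from the numbers $(|\zeta_\theta'|-\gamma\lambda)_+$ with $\theta\in S\setminus T$.

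*Step 2: a clipped equation.* For $\omega\in\mathcal G$ consider
$$d=F(x+w)-F(x),\qquad w=\zeta-\Pi_{\gamma\lambda}(Ed).\tag{20}$$
Let $\Omega(\omega)=W\cup\{\theta:|\zeta_\theta|>(1-3\gamma)\lambda\}$. Outside this set we have $|x_\theta+w_\theta|<(1-\gamma)\lambda$ and $F(x_\theta)=0$. So the right side of the equation for $d$ is always supported in $\Omega(\omega)$.

By Lemma 5(i), it is a contraction on the vectors with this support. Hence (20) has a unique solution $d(\omega)$, which is odd. From (17) and (18), for every small $\Omega$,
$$\|d\|_\infty+\|w\|_\infty\le C\lambda,\qquad\|d\|+\|w_\Omega\|\le C\lambda\sqrt n\,L^{-0.85}.\tag{21}$$

*Step 3: the clipping is inactive.* Let $\omega,\bar\omega\in\mathcal G$ be at distance $\varrho$, and mark quantities belonging to $\bar\omega$ by a bar. The set $\Omega=\Omega(\omega)\cup\Omega(\bar\omega)$ is small, and remains so after adding one cell.

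Put $\Psi(x,w)=F(x+w)-F(x)$. On $\Omega$, write $d-\bar d=\alpha+\alpha'$ with
$$\alpha=\Psi(x,w)-\Psi(\bar x,w),\qquad\alpha'=\Psi(\bar x,w)-\Psi(\bar x,\bar w).$$
Let $\phi_j$ be the phase of $x_j$. The identity $\Psi(e^{i\phi}x,w)=e^{i\phi}\Psi(x,e^{-i\phi}w)$ implies
$$|\alpha_j|\le C|w_j|\,|\phi_j-\bar\phi_j|.$$
Splitting $\zeta$ into the same three contributions as in Step 1 gives
$$\|(\zeta-\bar\zeta)_\Omega\|\le C(\delta\lambda+\lambda/L+\sigma)\varrho\le C\delta\lambda\varrho .$$
Therefore $\|\alpha'\|\le C\delta(\lambda\varrho+\|d-\bar d\|)$. It follows that
$$\|d-\bar d\|\le C\lambda\varrho,\qquad\|\alpha'\|\le C\delta\lambda\varrho.\tag{22}$$

Now let $f_\theta=\sum_{j\ne\theta}E_{\theta j}d_j$. Use Lemma 5(iii) and (21) for $\alpha$, and Lemma 5(i) for $\alpha'$. This gives
$$|f_\theta-\bar f_\theta|\le C\lambda(L^{-0.65}+\delta^2)\varrho\le C\lambda L^{-0.65}\varrho .$$
By (16), the probability that $\mathcal G$ holds and $|f_\theta|>\gamma\lambda/2$ is at most $Ce^{-cL^{1.3}}$. This allows a union bound over all cells. Also $E_{\theta\theta}d_\theta=O(\delta\lambda)$. So we may assume $\|Ed\|_\infty\le\gamma\lambda$.

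*Step 4: the strong targets.* Set $\xi=F(x)+d$ on $T^c$, and $\xi_T=A_T^+(y-A_{T^c}\xi_{T^c})$. Then
$$y-A\xi=P\big(A_{T^c}(e-d)+\nu\big).$$
Consequently $z=x+\zeta-Ed$ on $T^c$, and $z=\xi$ on $T$. Equations (17), (18) and (20) give all the claims off $T$.

On $T$ we have
$$\xi_T-x_T=A_T^+\big(A_{T^c}(e-d)+\nu\big).$$
Each entry is odd, and is $C\lambda$-Lipschitz on $\mathcal G$ by (22) and Lemma 2. By (16), all entries are at most $L^{0.6}\lambda$ on $\mathcal G$, except with probability $Cne^{-cL^{1.2}}$. Then $|\xi_\theta|>(1+\gamma)\lambda$ on $T$, so (i) holds there too. ∎

### D. Following the fixed points

There are $O(n^3)$ matched pairs in each of the $N_R$ classes. So the conclusions of all the lemmas hold simultaneously with probability at least $1-1/N$. We include the event $\|\nu\|\le2\sigma\sqrt n$ in each class. The rest of the proof is deterministic.

The equation $\xi=F(z)$ says that
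$$\mu^{-1}A^*(y-A\xi)+\Pi_\lambda\big(\xi/(1+\gamma)\big)$$
is a subgradient of $\lambda\|\cdot\|_1$ at $\xi$. Equivalently, $\Phi_{\lambda,\mu}(\xi)=\xi$.

*Contraction.* Fix a matched pair and a small set $\Omega$, and put $\Sigma=T\cup\Omega$. Let $v,v'$ be supported in $\Sigma$, with entries of modulus at least $L\lambda/2$ on $T$. Put $d=v-v'$. Lemmas 2 and 5 give
$$\|Ad\|^2\ge(\mu-C\delta)\|d_\Omega\|^2+c\|d_T+A_T^+A_\Omega d_\Omega\|^2 .$$
On such vectors, the map $\Pi_\lambda(\cdot/(1+\gamma))$ has Lipschitz constant at most $1/(1+\gamma)$ on $\Omega$ and at most $2/L$ on $T$. The last display implies
$$\|Ad\|^2-\frac\mu{1+\gamma}\|d_\Omega\|^2-\frac{2\mu}L\|d_T\|^2\ge c\|d\|^2 .$$
So the negative of the bracket in (9), restricted to $\Sigma$, is strongly monotone and $C$-Lipschitz. Soft thresholding is nonexpansive, and hence
$$\|(\Phi_{\lambda,\mu}(v)-\Phi_{\lambda,\mu}(v'))_\Sigma\|\le(1-c/L)\|v-v'\|.\tag{23}$$

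*Induction.* We claim that the current pair $(\lambda,\mu)$ is always matched, and that
$$\operatorname{supp}v\subset T\cup W\cup K,\qquad\|v-\xi\|\le\lambda n^{-1/4}\tag{24}$$
for a vector $\xi$ satisfying Lemma 6. Initially $T=W=\emptyset$ and $\|A^*y\|_\infty=o(\lambda)$, so we can take $\xi=0$.

Assume (24). By Lemma 6(iii), the count in the algorithm satisfies $|T|\le m\le|T\cup W|$. The set $T\cup W$ grows as $\lambda$ decreases, so $\mu\ge1-|T\cup W|/n$ at all times. The level is decreased only when $\mu\le\mu_T$, and every target that then enters $T$ comes from $W$. By (13), the new pair $(\lambda',\mu')$ is matched.

Mark the objects of the new pair by primes, and put $\Sigma=T'\cup W'\cup K\cup K'$. The change of parameters alters each entry of $\Phi(\xi)$ by at most $C\lambda/(nL)$. Since $|\Sigma|\le2n$, applying (23) to $\xi$ and $\xi'$ gives $\|\xi-\xi'\|\le C\lambda/\sqrt n$. Thus
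$$\|v-\xi'\|\le\lambda'(n^{-1/4}+Cn^{-1/2}).$$

If $\theta\notin T'\cup W'\cup K'$, the argument of the soft threshold in (9) has modulus at most
$$(1-\gamma)\mu'\lambda'/L+C\lambda'n^{-1/4}<\mu'\lambda'/L .$$
So the new iterate vanishes there. By (23), its distance from $\xi'$ is at most
$$(1-c/L)\,\lambda'(n^{-1/4}+Cn^{-1/2})\le\lambda'n^{-1/4}.$$
This proves (24).

*The output.* The algorithm decreases $\mu$ at most $n$ times and $\lambda$ at most $O(n\log(NR))$ times. It stops at $\lambda=\lambda_0$. At this level every target satisfies
$$|x_\theta|\ge\sqrt{p_{\min}}\,|x^\circ_\theta|\ge(1+14\gamma)\lambda_0\,|x_\theta^\circ| .$$
By (24), at most $r$ cells outside $S$ are reported. By Lemma 6(iii) and (iv), all but $r$ targets have $|\xi_\theta|\ge\lambda_0$, and hence $v_\theta\ne0$. Since $2r\le k/L$, part (a) follows.

Finally, $|v_\theta-x_\theta|\le C\lambda_0$ off $T$, and $|v_\theta|\ge L\lambda_0/2$ on $T$. If all $|x_\theta^\circ|\ge C_0:=2C+1$ on $S$, then $S=\{\theta:|v_\theta|>C\lambda_0\}$. This proves part (b). ∎

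## VII. Conclusion

Under (4), the law (1) is the detection threshold of MIMO radar for admissible scenes. Iterative thresholding attains it, and no nonadaptive pulses or estimator can improve it. Among these scenes, the threshold depends on the fine structure of the support only through the load of the most crowded angle class. The logarithmic factors in earlier guarantees disappear at polynomial SNR once the transmit beam is shaped.

The results are asymptotic, and the powers of $L$ in the assumptions are too large to describe arrays of practical size. Scenes concentrated on a single angle are not covered, since a beam pattern cannot give their targets different powers. Deterministic phases, adaptive pulses and targets off the grid also remain open at this threshold.
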